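\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{ON WELL-POSEDNESS OF NONPARAMETRIC INSTRUMENTAL VARIABLE REGRESSION\\ WITH FIRST-ORDER SHAPE CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Monotonicity, returns to scale, and the Slutsky and Euler inequalities for a scalar function all have the form $b(x,\varphi)\cdot\nabla\varphi\geq q(x,\varphi)$. This paper determines which finite systems of such constraints, with analytic coefficients, restore well-posedness in nonparametric instrumental variable regression with an injective operator. If the vector fields attached to the constraints satisfy H\"ormander's bracket condition at one point, the unregularised problem is well-posed in $L^p$, $p<2$, on $L^2$ balls, and in $L^2$ when the regression function has known bounds. If not, and the operator is compact, the problem is locally ill-posed at every $C^1$ function that satisfies the constraints strictly. For bounded functions and strictly feasible constraints whose brackets span with constant ranks, the brackets define an effective dimension $D$ and a step $r$. For a known design, the minimax $L^1$ rate is then $n^{-1/(D+2+2ra)}$ under mild ill-posedness of degree $a$, and $(\log n)^{-1/(r\beta)}$ under severe ill-posedness of order $\beta$. These rates require no smoothness of the regression function.

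\medskip
\noindent\textit{JEL Classification:} C13, C14, C26.

\noindent\textit{Keywords:} Instrumental Variable, Ill-Posed Inverse Problems, Shape Constraints, H\"ormander Condition, Minimax Rates.
\end{abstract}

\section{Introduction}

Let $Y=\varphi_0(X)+U$, where the vector $X$ takes values in $\mathcal X=(0,1)^d$ and may be endogenous. In nonparametric instrumental variable regression (NPIVR), an instrument $Z$ determines $\varphi_0$ through
\begin{equation}
E[Y-\varphi_0(X)\mid Z]=0. \label{npiv}
\end{equation}
The solution of (\ref{npiv}) is typically a discontinuous function of the distribution of the data. The usual remedies are to assume that $\varphi_0$ lies in a compact set of smooth functions (Newey and Powell (2003)), or to use a penalty or a sieve (Hall and Horowitz (2005), Blundell, Chen, and Kristensen (2007), Darolles, Fan, Florens, and Renault (2011), Gagliardini and Scaillet (2012)). Chen and Reiss (2011) give the minimax rates over smoothness classes. Economic theory, however, delivers inequalities rather than smoothness (Matzkin (1994)), and we would like to know when these inequalities can do the same work.

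Scaillet (2016) gives a negative answer for one regressor: the problem stays locally ill-posed in $L^2$ under monotonicity or convexity. His counterexamples are spikes at an end point of the support. He lists returns to scale among the restrictions of interest, but his result does not address them. Chetverikov and Wilhelm (2017) use a norm that ignores the end points, and show that a monotone regression function together with a monotone instrument yields fast rates near constant functions. Blundell, Horowitz, and Parey (2012) impose the Slutsky inequality on a kernel estimator, and Grasmair, Scherzer, and Vanhems (2013) impose economic constraints on a regularised NPIVR estimator. Hosoya (2024) proves compactness of a space of demand functions with common Lipschitz bounds. In these last three papers the constraint accompanies a regularity assumption.

Here we drop the regularity assumption and study every finite system
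\begin{equation}
b_i(x,\varphi(x))\cdot\nabla\varphi(x)\geq q_i(x,\varphi(x)),\qquad i=1,\dots,m, \label{shape}
\end{equation}
with known analytic coefficients, in a sense that allows $\varphi$ to be discontinuous. There may be far fewer constraints than regressors, and the constraint set need not be convex. Each constraint defines a vector field on the space of pairs $(x,\varphi(x))$. Section 2 shows that the commutators of these fields decide whether the problem is well-posed. If they span at one point, well-posedness holds in $L^p$ for all $p<2$ on $L^2$ balls, so spikes such as Scaillet's are the only possible source of ill-posedness. If they span nowhere and the operator is compact, bounded oscillations make the problem ill-posed at every strictly feasible function. Section 3 obtains the exact minimax $L^1$ rate for bounded functions, under strict feasibility and a constant rank condition. Section 4 treats returns to scale and the Slutsky and Euler inequalities. It shows that one Euler inequality regularises a policy function of any number of state variables when the law of motion is linear and controllable.

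The results have two limits. The criterion concerns first-order constraints on a scalar function, although its positive part survives the addition of any other constraint. Also, in mildly ill-posed designs we attain the optimal rate only when the law of $(X,Z)$ is known, or when the operator is diagonal in known bases.

The geometric tools are classical. The bracket condition and the gain of a fraction of a derivative are due to H\"ormander (1967). Garofalo and Nhieu (1996) prove compact embeddings for functions of bounded variation along such fields, and the compactness behind Proposition 1(i) is of that kind. Lemma 1 combines the scaling charts of Nagel, Stein, and Wainger (1985), in the form developed by Tao and Wright (2003), with the accessibility argument of Krener (1974). Bellettini and Le Donne (2021) use a related cone property for monotone sets in Carnot groups. Replacing a function by the indicator of its hypograph is the device of Lions, Perthame, and Tadmor (1994). When no commutator is needed, our exponent agrees with what is known for monotone functions (Gao and Wellner (2007)) and for inverse problems under a total variation bound (del \'Alamo and Munk (2020)). To our knowledge, the criterion for NPIVR and the rates for general systems are new.

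\section{Well-posedness with first-order constraints}

We write $\|\cdot\|_p$ for the Lebesgue $L^p(\mathcal X)$ norm, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\mathcal X)$, and $\|\cdot\|$ for the $L^2$ norm under the law of $Z$. Let $(A\psi)(Z)=E[\psi(X)\mid Z]$. The minimum distance criterion is
\[
Q_\infty(\varphi)=E\big[E[Y-\varphi(X)\mid Z]^2\big]=\|A(\varphi-\varphi_0)\|^2 .
\]
The regression function takes values in the closure of a known open interval $I$, which may be $\R$. Set $\mathcal M=\mathcal X\times I$, with points $\xi=(x,v)$.

\bigskip\noindent\textbf{Assumption 1:} \textit{$X$ has a bounded density, and the bounded operator $A$ is injective on $L^2(\mathcal X)$.}

\bigskip\noindent\textbf{Assumption 2:} \textit{The functions $b_i:\mathcal M\to\R^d$ and $q_i:\mathcal M\to\R$ are real analytic.}

\bigskip
We attach to (\ref{shape}) the vector fields
\[
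V_0=-\partial_v,\qquad V_i=b_i(x,v)\cdot\nabla_x+q_i(x,v)\,\partial_v,\quad i=1,\dots,m.
\]
A \emph{path} is a concatenation of finitely many integral curves of the fields $\pm V_0,\dots,\pm V_m$. It is \emph{forward} if all signs are positive, and \emph{backward} if all are negative. A subset of an open set is \emph{invariant} if no forward path within that open set leaves it. The parameter set $\Theta$ consists of the square integrable Borel functions $\varphi$, with values in the closure of $I$, whose hypograph
\[
H_\varphi=\{(x,v)\in\mathcal M: v<\varphi(x)\}
\]
is invariant in $\mathcal M$. We suppose that $\varphi_0\in\Theta$.

For a $C^1$ function with values in $I$, invariance is equivalent to (\ref{shape}). Indeed, along an integral curve of $V_i$, (\ref{shape}) gives $\dot\Delta\geq-C|\Delta|$ for $\Delta=\varphi(x)-v$, so $\Delta$ stays positive. The converse follows by letting the starting point tend to the graph and differentiating. For the constraint $\partial_{x_j}\varphi\geq0$, the definition gives all functions that are nondecreasing in $x_j$. We call $\varphi$ \emph{strictly feasible} if it is $C^1$, takes values in $I$, and satisfies (\ref{shape}) with strict inequalities.

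The brackets of length one are the fields $V_0,\dots,V_m$. The brackets of length $k$ are their iterated commutators with $k$ entries, where $[V,W]=VW-WV$. Let $\mathcal L_k(\xi)\subset\R^{d+1}$ be the span at $\xi$ of the brackets of length at most $k$. We say that the \emph{bracket condition} holds if $\mathcal L_k(\xi)=\R^{d+1}$ for some $k$ and some $\xi\in\mathcal M$.

\begin{proposition}
Let Assumptions 1 and 2 hold.

(i) Suppose that the bracket condition holds. Then every $L^2$-bounded sequence $(\varphi_\ell)\subset\Theta$ with $Q_\infty(\varphi_\ell)\to0$ converges to $\varphi_0$ in $L^p$ for all $1\leq p<2$. If $I$ is bounded, it converges in $L^2$.

(ii) Suppose that the bracket condition fails, $A$ is compact, and $\varphi_0$ is strictly feasible. Then for every small $\eps>0$ there is a sequence $(\varphi_\ell)\subset\Theta$ with $\|\varphi_\ell-\varphi_0\|_\infty\leq\eps$, $Q_\infty(\varphi_\ell)\to0$, and $\lim\|\varphi_\ell-\varphi_0\|_1>0$.
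\end{proposition}

The proof uses two lemmas, which also give the rates. Let $R\subset\R^{d+1}$ be a compact rectangle. We call the fields \emph{regular} on $R$ if, on a neighbourhood of $R$, they are smooth, each dimension $\nu_k=\dim\mathcal L_k$ is constant, and $\nu_k=d+1$ for some $k$. With $\nu_0=0$, the \emph{step} and the \emph{effective dimension} are
\begin{equation}
r=\min\{k:\nu_k=d+1\},\qquad D=\sum_{k=1}^r k(\nu_k-\nu_{k-1})-1. \label{rD}
\end{equation}
Let $B(\xi,t)$ be the set of points joined to $\xi$ by a path of total duration less than $t$, within a fixed small neighbourhood of $R$. These balls obey the triangle inequality and have Euclidean diameter $O(t)$. Write $\exp(sV)$ for the flow of $V$. A \emph{forward word} is a family of maps
\[
F_t=\exp(ts_LV_{i_L})\circ\dots\circ\exp(ts_1V_{i_1})
\]
with fixed indices and fixed times $s_l>0$. A \emph{backward word} has all $s_l<0$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the point, the scale, the element of $\Theta$, or the sample size.

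\begin{lemma}
Let the fields be regular on $R$. There are $t_0>0$, an open ball $\mathcal U\subset\R^{d+1}$ centred at $0$, and a finite set of words with the following property. For $\xi\in R$ and $0<t\leq t_0$ there is a diffeomorphism $\Psi_{\xi,t}$ of $\mathcal U$ onto a set $\mathcal U_{\xi,t}$, measurable in $\xi$ and with $\Psi_{\xi,t}(0)=\xi$, such that:

(a) Its Jacobian is of exact order $t^{D+1}$. The pullbacks of $tV_i$, $t^r\partial_{x_j}$ and $t^r\partial_v$ are bounded in each $C^k(\mathcal U)$, uniformly in $\xi$ and $t$.

(b) For some forward word $F^+$ and backward word $F^-$ in the finite set, every point of $\mathcal U_{\xi,t}$ is joined to $F_t^+(\xi)$ by a forward path and to $F_t^-(\xi)$ by a backward path, both of duration at most $Ct$.

(c) $B(\xi,ct)\subset\mathcal U_{\xi,t}\subset B(\xi,Ct)$, and $\mathcal U_{\xi,t}$ contains the Euclidean ball of radius $ct^r$ around $\xi$.

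(d) For some $j=j(\xi)\leq d$, every segment in $\mathcal U_{\xi,t}$ parallel to the $x_j$ axis has length at most $Ct^r$.
\end{lemma}

\textbf{Proof:} Fix $\xi_0\in R$. Choose brackets $W_1,\dots,W_{d+1}$ of lengths $w_1\leq\dots\leq w_{d+1}=r$ such that, for each $k$, those of length at most $k$ form a basis of $\mathcal L_k$ near $\xi_0$. Then $\sum_jw_j=D+1$. Moreover $[W_j,W_l]=\sum_p\alpha_{jl}^pW_p$, where the $\alpha_{jl}^p$ are smooth and vanish if $w_p>w_j+w_l$. The map $\Phi_\xi(u)=\exp(\sum_ju_jW_j)(\xi)$ is a diffeomorphism near $u=0$, uniformly for $\xi$ near $\xi_0$. Set
\[
\Psi_{\xi,t}(u)=\Phi_\xi(t^{w_1}u_1,\dots,t^{w_{d+1}}u_{d+1}).
\]
The claim on the Jacobian follows.

For $\sigma\in[0,1]$, define the matrix $\Lambda(\sigma)$ by $\partial_{u_k}[\Psi_{\xi,t}(\sigma u)]=\sum_p\Lambda_{pk}(\sigma)t^{w_p}W_p$. We also have $\partial_\sigma[\Psi_{\xi,t}(\sigma u)]=\sum_ju_jt^{w_j}W_j$. Equality of the mixed derivatives gives
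\[
\partial_\sigma\Lambda_{pk}=\delta_{pk}-\sum_{j,l}u_j\,t^{w_j+w_l-w_p}\,\alpha_{jl}^p(\Psi_{\xi,t}(\sigma u))\,\Lambda_{lk},\qquad\Lambda(0)=0 .
\]
No negative power of $t$ occurs. So $\Lambda(1)$ is smooth in $(\xi,t,u)$, including at $t=0$, and it is the identity at $u=0$. For $u$ in a small ball, the pullbacks of the $t^{w_p}W_p$ are the columns of $\Lambda(1)^{-1}$. Each $V_i$ is a smooth combination of the $W_p$ of length one, and each coordinate field is a smooth combination of all the $W_p$. This proves (a) near $\xi_0$. It also shows that the pullbacks $V_i^{\xi,t}$ of $tV_i$ extend smoothly to $t=0$. The columns of $\Lambda(1)^{-1}$ are brackets of the $V_i^{\xi,t}$ for $t>0$, hence also for $t=0$. Thus the brackets of the $V_i^{\xi_0,0}$ span at every point of the small ball.

For indices $i_1,\dots,i_L$ and positive times $s=(s_1,\dots,s_L)$, let $G^{\xi,t}(s,u)$ be the end point of the corresponding forward path of the fields $V_i^{\xi,t}$ started at $u$. Among the paths that stay in the small ball, choose the indices and $s$ to maximise the rank of $\partial_sG^{\xi_0,0}(s,0)$. The rank is constant near $s$, so the image is locally a submanifold. Every $V_i^{\xi_0,0}$ is tangent to it, since otherwise appending a short flow of that field would raise the rank. All brackets are then tangent too, so the rank is $d+1$. By the implicit function theorem, for $(\xi,t,u)$ near $(\xi_0,0,0)$ there is a positive $s'$ near $s$ with
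\[
G^{\xi,t}(s',u)=G^{\xi,t}(s,0).
\]
Applying $\Psi_{\xi,t}$ gives the forward half of (b) near $\xi_0$. The same argument for the fields $-V_i$ gives the backward half. We now cover $R$ by finitely many such neighbourhoods, assign each $\xi$ to the first one that contains it, and take the smallest $\mathcal U$ and $t_0$.

By (a), a path of duration $ct$ or a segment of length $ct^r$ that starts at $\xi$ cannot leave $\mathcal U_{\xi,t}$ when $c$ is small. By (b), each point of $\mathcal U_{\xi,t}$ is joined to $\xi$ through $F_t^+(\xi)$. This proves (c).

Part (d) is clear if $r=1$. If $r\geq2$, let $\zeta$ be the last coordinate of $\Phi_\xi^{-1}$. At $\xi$, its differential equals one on $W_{d+1}$ and vanishes on $\mathcal L_1$, which contains $\partial_v$. Hence, for some $j$, we have $|\partial_{x_j}\zeta|\geq c$ on a Euclidean ball of fixed radius around $\xi$. Since $|\zeta|\lesssim t^r$ on $\mathcal U_{\xi,t}$, part (d) follows after decreasing $t_0$. \qed

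The second lemma says that an invariant set has a thin boundary.

\begin{lemma}
Let the fields be regular on $R$, and let $H$ be a Borel invariant subset of the interior of $R$. For each $t>0$ there is a Borel set $\mathcal E_t\subset R$ of measure at most $Ct$ with the following property. Every $\xi\in R\setminus\mathcal E_t$ is at Euclidean distance more than $t$ from $\partial R$, the ball $B(\xi,t)$ lies in the interior of $R$, and $\one_H$ is constant on that ball. The constant $C$ does not depend on $H$.
\end{lemma}

\textbf{Proof:} We can take $\mathcal E_t=R$ unless $t$ is small. Let $\tau=t/c$, so that $B(\xi,t)\subset\mathcal U_{\xi,\tau}$. Let $R'$ be the set of points of $R$ at distance more than $C_1\tau$ from $\partial R$, with $C_1$ so large that all the paths below stay in the interior. Then $|R\setminus R'|\lesssim t$.

Suppose that $\xi\in R'$ and that $B(\xi,t)$ meets both $H$ and its complement. By Lemma 1(b) and invariance, $F_\tau^+(\xi)\in H$ and $F_\tau^-(\xi)\notin H$ for one of finitely many pairs of words. Fix the pair. On $R'$ we have $\one_H\circ F_\tau^-\leq\one_H\leq\one_H\circ F_\tau^+$, so the set of $\xi\in R'$ with these two properties has measure
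\[
\int_{R'}\one_H\circ F_\tau^++\int_{R'}\one_{R\setminus H}\circ F_\tau^--|R'| .
\]
The maps $F_\tau^\pm$ are injective with Jacobian $1+O(\tau)$. This measure is therefore at most $|H|+|R\setminus H|-|R'|+O(\tau)\lesssim t$. Let $\mathcal E_t$ be the union of these sets and $R\setminus R'$. \qed

By Lemma 1(c), $\xi+h\in B(\xi,C|h|^{1/r})$ for small $h\neq0$. Lemma 2 then gives, however $H$ is extended outside $R$,
\begin{equation}
\int_R|\one_H(\xi+h)-\one_H(\xi)|\,d\xi\lesssim|h|^{1/r},\qquad h\in\R^{d+1}. \label{modulus}
\end{equation}

\textbf{Proof of Proposition 1:} (i) For each $k$, the dimension of $\mathcal L_k$ is maximal outside the zero set of a nonzero analytic function. Hence, up to a null set, $\mathcal M$ is a countable union of rectangles on which the fields are regular. On each rectangle, (\ref{modulus}) and the Kolmogorov--Riesz theorem show that $\{\one_{H_\varphi}:\varphi\in\Theta\}$ is relatively compact in $L^1$.

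Take any subsequence of $(\varphi_\ell)$. By a diagonal argument, it has a further subsequence whose hypograph indicators converge in $L^1$ on $\mathcal X\times(I\cap(-\tau,\tau))$ for every $\tau$. Integrating in $v$, we see that the truncations of $\varphi_\ell$ at $\pm\tau$ converge in $L^1$ for all large $\tau$. Truncation changes $\varphi_\ell$ by at most $\|\varphi_\ell\|_2^2/\tau$ in $L^1$. So this subsequence converges in $L^1$, and weakly in $L^2$, to some $\varphi$. Since $A$ is bounded, $A\varphi=A\varphi_0$, and Assumption 1 gives $\varphi=\varphi_0$. The whole sequence thus converges in $L^1$. Interpolation with the $L^2$ bound, or with the $L^\infty$ bound if $I$ is bounded, completes the proof.

(ii) Take a point at which the span of all brackets has maximal dimension. This dimension is at most $d$ and is constant near the point. By the Frobenius theorem, there is a smooth function $J$ on a product neighbourhood, with nonvanishing gradient, such that $V_iJ=0$ for $i=0,\dots,m$. The equation for $i=0$ says that $J$ depends only on $x$. The others say that $b_i(x,v)\cdot\nabla J(x)=0$ for $v$ in an interval, hence for all $v\in I$ by analyticity.

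Let $0\leq\chi\leq1$ be smooth, nonzero, and compactly supported in the domain of $J$. Set $\varphi_\ell=\varphi_0+\eps\chi\sin(\ell J)$. Then
\[
b_i(x,\varphi_\ell)\cdot\nabla\varphi_\ell=b_i(x,\varphi_\ell)\cdot\big(\nabla\varphi_0+\eps\sin(\ell J)\nabla\chi\big),
\]
so, for small $\eps$, every $\varphi_\ell$ is strictly feasible. Using $J$ as a local coordinate, we get $\varphi_\ell\to\varphi_0$ weakly in $L^2$ and $\|\varphi_\ell-\varphi_0\|_1\to2\eps\|\chi\|_1/\pi$. Compactness of $A$ gives $Q_\infty(\varphi_\ell)\to0$. \qed

\section{Rates of convergence with first-order constraints}

Let $(e_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis of $L^2(\mathcal X)$, indexed by frequency.

\bigskip\noindent\textbf{Assumption 3:} \textit{$I=(0,1)$, and the fields are regular on $[0,1]^{d+1}$. Some $\varphi_*\in C^1([0,1]^d)$ takes values in $I$ and satisfies (\ref{shape}) strictly on $[0,1]^d$.}

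\bigskip\noindent\textbf{Assumption 4:} \textit{For $\psi\in L^2(\mathcal X)$, we have $\|A\psi\|^2\asymp\sum_k\lambda(|k|)^2\langle\psi,e_k\rangle^2$. Either $\lambda(t)=(1+t)^{-a}$ with $a\geq0$ (the mild case), or $\lambda(t)=\exp(-t^\beta)$ with $\beta>0$ (the severe case).}

\bigskip
Assumption 4 is a link condition as in Chen and Reiss (2011). Exogenous regression, with a design density bounded above and away from zero, corresponds to $a=0$. For an i.i.d.\ sample of size $n$, define the minimax risk
\[
\mathcal R_n=\inf_{\hat\varphi}\ \sup\ E\|\hat\varphi-\varphi_0\|_1 .
\]
Here the law of $(X,Z)$ is fixed and known. The supremum is over the conditional laws of $Y$ that satisfy (\ref{npiv}) for some $\varphi_0\in\Theta$, with $E[Y^2\mid Z]\leq2$.

\begin{proposition}
Let Assumptions 1, 3, and 4 hold, and let $r$ and $D$ be given by (\ref{rD}).

(i) For all $\varphi,\varphi'\in\Theta$ and $T\geq1$,
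\[
\|\varphi-\varphi'\|_1\lesssim T^{-1/r}+\lambda(2T)^{-1}\|A(\varphi-\varphi')\| .
\]

(ii) As $n\to\infty$,
\[
\mathcal R_n\asymp n^{-1/(D+2+2ra)}\ \text{ in the mild case},\qquad
\mathcal R_n\asymp(\log n)^{-1/(r\beta)}\ \text{ in the severe case}.
\]
\end{proposition}

The first rate is that of a Lipschitz function of $D$ variables with degree of ill-posedness $ra$. Smoothness of order $1/r$ alone, as in (\ref{modulus}), would lead to $rd$ in place of $D$, and $D<rd$ whenever $r\geq2$. To obtain $D$, we test each inequality $\varphi_0(x)>v$ separately, with a kernel whose shape depends on the candidate value $v$.

We use the $L^1$ loss because $D$ and $r$ do not determine the $L^2$ rate. Lipschitz functions and coordinatewise monotone functions both have $D=d$ and $r=1$, but their $L^2$ rates differ for $d\geq3$ (Han, Wang, Chatterjee, and Samworth (2019)).

\medskip
\textbf{Proof:} We proceed in five steps.

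\emph{Step 1: part (i) and the upper bound in the severe case.} Let $\eta$ be a real even Schwartz function on $\R^d$ whose Fourier transform lies in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. Extend functions periodically, and let $P_T$ be convolution with $\eta_T=T^d\eta(T\,\cdot)$. So $P_T$ keeps the frequencies $|k|\leq T$ and removes those above $2T$. Integration in $v$ turns (\ref{modulus}) into $\|\varphi(\cdot-h)-\varphi\|_1\lesssim|h|^{1/r}$. Hence $\|\varphi-P_T\varphi\|_1\lesssim T^{-1/r}$ on $\Theta$. Assumption 4 gives $\|P_T\psi\|_2\lesssim\lambda(2T)^{-1}\|A\psi\|$, and (i) follows.

Set $\|K\|_\lambda^2=\sum_k\lambda(|k|)^{-2}\langle K,e_k\rangle^2$. If this is finite, then $|\langle K,\psi\rangle|\lesssim\|K\|_\lambda\|A\psi\|$ for all $\psi$. The Riesz theorem gives a function $h_K$ with $\|h_K\|\lesssim\|K\|_\lambda$ and $E[h_K(Z)\psi(X)]=\langle K,\psi\rangle$. Therefore
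\begin{equation}
\hat f(K)=\frac1n\sum_{l=1}^nY_l\,h_K(Z_l)\quad\text{satisfies}\quad E\big(\hat f(K)-\langle K,\varphi_0\rangle\big)^2\lesssim\frac{\|K\|_\lambda^2}{n}. \label{mse}
\end{equation}
The estimator $\sum_k\hat f(e_k)P_Te_k$ has $L^1$ risk of order at most $T^{-1/r}+T^{d/2}n^{-1/2}/\lambda(2T)$. In the severe case we take $(2T)^\beta=\frac14\log n$.

\emph{Step 2: kernels.} Fix a nonzero function $G\geq0$ in $C_c^\infty(\mathcal U)$. Let $\eps$ be small, and let $\xi=(x,v)\in\mathcal M$ be at distance more than $C_2\eps$ from $\partial\mathcal M$, where $C_2$ is a large constant. Define
\[
g_\xi=G\circ\Psi_{\xi,\eps}^{-1},\qquad\chi_\xi(x')=\int g_\xi(x',v')\,dv',\qquad K_\xi=\chi_\xi/\|\chi_\xi\|_1,
\]
with $g_\xi=0$ outside $\mathcal U_{\xi,\eps}$. The kernel $K_\xi$ is a probability density supported in the projection $S_\xi$ of $\mathcal U_{\xi,\eps}$ on $\mathcal X$. On $\mathcal U_{\xi,\eps}$ we have $|v'-v|\lesssim\eps$. Since vertical segments are paths,
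\begin{equation}
S_\xi\times\{v\}\subset B(\xi,C\eps). \label{cyl}
\end{equation}
By Lemma 1(a), $\|\chi_\xi\|_1\asymp\eps^{D+1}$, and
\begin{equation}
\text{any fixed product of the operators $\eps V_i$ and $\eps^r\partial_{x_j}$, applied to $g_\xi$, is $O(1)$.} \label{der}
\end{equation}
The Cauchy--Schwarz inequality in $v'$ gives $\|\partial^\alpha\chi_\xi\|_2^2\lesssim\eps^{D+2-2r|\alpha|}$ for each multi-index $\alpha$. In the mild case, interpolation between integer orders yields
\begin{equation}
\|K_\xi\|_\lambda^2\lesssim\eps^{-D-2ra}. \label{knorm}
\end{equation}

\emph{Step 3: the upper bound in the mild case.} Let $\eps=n^{-1/(D+2+2ra)}$ and
\[
\hat\varphi(x)=\int_0^1\one\{\hat f(K_{(x,v)})>v\}\,dv,
\]
where the integrand is zero within distance $C_2\eps$ of $\partial\mathcal M$. Say that an error occurs at $\xi$ if the integrand differs from $\one_H(\xi)$, with $H=H_{\varphi_0}$. Then
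\[
E\|\hat\varphi-\varphi_0\|_1\leq\int_{\mathcal M}P(\text{error at }\xi)\,d\xi .
\]
Let $t\geq C_2\eps$ and $\xi=(x,v)\notin\mathcal E_t$. By (\ref{cyl}), the points $(x',v\pm t/2)$ belong to $B(\xi,t)$ for all $x'\in S_\xi$. If $\xi\in H$, Lemma 2 gives $\varphi_0>v+t/2$ on $S_\xi$. If $\xi\notin H$, it gives $\varphi_0\leq v-t/2$ on $S_\xi$. An error thus requires $|\hat f(K_\xi)-\langle K_\xi,\varphi_0\rangle|\geq t/2$. By (\ref{mse}) and (\ref{knorm}), its probability is $O(\eps^2/t^2)$.

Set $t_l=2^lC_2\eps$, and partition $\mathcal M$ according to the first $l\geq0$ with $\xi\in\mathcal E_{t_l}$. We obtain
\[
E\|\hat\varphi-\varphi_0\|_1\lesssim\eps+\sum_{l\geq1}t_l\,\frac{\eps^2}{t_{l-1}^2}\lesssim\eps .
\]

\emph{Step 4: perturbations.} Let $\eps$ be small. Among the points of the graph of $\varphi_*$ over $[1/3,2/3]^d$, choose a maximal family $\xi_1,\dots,\xi_N$ with disjoint sets $S_{\xi_\ell}$. If $\xi$ is any point of this part of the graph, $S_\xi$ meets some $S_{\xi_\ell}$. The heights of $\xi$ and $\xi_\ell$ then differ by $O(\eps)$, and (\ref{cyl}) gives $\xi\in B(\xi_\ell,C\eps)$. The projection of this ball, times an interval of length $\eps$, lies in a ball of radius $O(\eps)$. By Lemma 1, the projection has measure $O(\eps^D)$. The projections cover $[1/3,2/3]^d$, so $N\gtrsim\eps^{-D}$.

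Set $\psi_\ell=\eps^r\partial_{x_j}\chi_{\xi_\ell}$ with $j=j(\xi_\ell)$. By (\ref{der}), $|\psi_\ell|\lesssim\eps$ and $|\nabla\psi_\ell|\lesssim\eps^{1-r}$. By (\ref{cyl}) and Lemma 1(c)--(d), segments in $S_{\xi_\ell}$ parallel to the $x_j$ axis have length $O(\eps^r)$. The Poincar\'e inequality on these segments gives $\|\psi_\ell\|_1\gtrsim\|\chi_{\xi_\ell}\|_1$. On the other hand, $\|P_T\psi_\ell\|_1\lesssim T\eps^r\|\chi_{\xi_\ell}\|_1$. We take $T=\theta\eps^{-r}$ with a constant $\theta$ so small that
\begin{equation}
\|\psi_\ell\|_1-\|P_T\psi_\ell\|_1\gtrsim\eps^{D+1}. \label{sep}
\end{equation}

We claim that
\begin{equation}
|b_i(x,v_1)\cdot\nabla\psi_\ell(x)|\lesssim1\qquad\text{whenever }|v_1-\varphi_*(x)|\leq\eps. \label{adm}
\end{equation}
Write $\psi_\ell(x)=\int g(x,v)\,dv$ with $g=\eps^r\partial_{x_j}g_{\xi_\ell}$. On the support of $g$ we have $|v_1-v|\lesssim\eps$ and $|\nabla_xg|\lesssim\eps^{-r}$. Taylor's formula gives
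\[
b_i(x,v_1)\cdot\nabla_xg(x,v)=\sum_{l=0}^{r-1}\frac{(v_1-v)^l}{l!}\,(\partial_v^lb_i)(x,v)\cdot\nabla_xg(x,v)+O(1).
\]
The field $(\partial_v^lb_i)\cdot\nabla_x+(\partial_v^lq_i)\partial_v$ is obtained by commuting $V_i$ with $\partial_v$ exactly $l$ times. Up to sign, it is a bracket of length $l+1$. By (\ref{der}), it maps $g$ to $O(\eps^{-l-1})$, while $\partial_vg=O(\eps^{-1})$. Each term of the sum is thus $O(\eps^{-1})$. Integration over a range of $v$ of length $O(\eps)$ proves (\ref{adm}).

\emph{Step 5: the lower bounds.} For $\omega\in\{0,1\}^N$ and a small constant $\kappa$, set
\[
\psi_\omega=\sum_\ell\omega_\ell\psi_\ell,\qquad\varphi_\omega=\varphi_*+\kappa(\psi_\omega-P_T\psi_\omega).
\]
The supports are disjoint, so $|\varphi_\omega-\varphi_*|\leq C\kappa\eps\leq\eps$. For $x\in\mathcal X$, $|v-\varphi_*(x)|\leq\eps$, and $h\in\R^d$, we have
\[
|b_i(x,v)\cdot\nabla\psi_\omega(x-h)|\lesssim1+|h|\eps^{1-r}.
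\]
If $x-h\in\mathcal X$, this follows from (\ref{adm}) at the point $(x-h,\,v+\varphi_*(x-h)-\varphi_*(x))$ and the Lipschitz continuity of $b_i$. Otherwise the left side vanishes unless $|h|\geq1/4$, and it is always $O(\eps^{1-r})$. Integrating against $|\eta_T(h)|$ gives $|b_i(x,v)\cdot\nabla P_T\psi_\omega(x)|\lesssim1+\eps/\theta$. Hence the two sides of (\ref{shape}) change by $O(\eps+\kappa)$ when $\varphi_\omega$ replaces $\varphi_*$. By Assumption 3, $\varphi_\omega\in\Theta$ for small $\kappa$ and $\eps$.

Let $Y=(A\varphi_\omega)(Z)+U'$, where $U'$ is standard normal and independent of $(X,Z)$. Then (\ref{npiv}) holds with $\varphi_0=\varphi_\omega$, and $E[Y^2\mid Z]\leq2$. The difference $\varphi_\omega-\varphi_{\omega'}$ has no frequency $|k|\leq T$. So the Kullback--Leibler divergence between the two laws of the sample is
\[
\tfrac n2\|A(\varphi_\omega-\varphi_{\omega'})\|^2\lesssim n\kappa^2\lambda(T)^2\eps^2 .
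\]
The Varshamov--Gilbert lemma provides more than $2^{N/8}$ vectors $\omega$ that differ pairwise in at least $N/8$ coordinates. By (\ref{sep}), the corresponding functions are separated by a multiple of $\kappa\eps$ in $L^1$. Fano's inequality bounds the minimax risk below by a multiple of this separation when all divergences are at most $(N\log2)/128$ (Tsybakov (2009), Lemma 2.9 and Theorem 2.5). Since $N\gtrsim\eps^{-D}$, this holds for small $\kappa$ if $n\lambda(T)^2\eps^{D+2}\lesssim1$. In the mild case we take $\eps=n^{-1/(D+2+2ra)}$. In the severe case we take $T=(\log n)^{1/\beta}$, that is, $\eps\asymp(\log n)^{-1/(r\beta)}$. \qed

The lower bounds remain valid when the law of $(X,Z)$ is unknown. The rates are still attained in two such situations.

First, consider the minimum distance estimator without regularisation. Suppose that a sample criterion $Q_n$ satisfies $\sup_\Theta|Q_n^{1/2}-Q_\infty^{1/2}|=O_P(n^{-\delta})$ for some $\delta>0$. Since $\Theta$ is bounded in $L^2$, it is enough to estimate $A$ in operator norm, and $E[Y\mid Z]$ in $L^2$, at that rate. Let $\tilde\varphi$ minimise $Q_n^{1/2}$ over $\Theta$ up to $O_P(n^{-\delta})$. Then $\|A(\tilde\varphi-\varphi_0)\|=O_P(n^{-\delta})$, so $\tilde\varphi$ is consistent by part (i). In the severe case, the choice $(2T)^\beta=\frac\delta2\log n$ in part (i) gives $\|\tilde\varphi-\varphi_0\|_1=O_P((\log n)^{-1/(r\beta)})$. No penalty or sieve for $\varphi$ is needed.

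Second, suppose in the mild case that $Ae_k=\lambda_k\tilde e_k$, where $(\tilde e_k)$ is a known orthonormal system, and the $\lambda_k$ are unknown but exceed known bounds $c\lambda(|k|)$. On one half of the sample, let $\hat\lambda_k$ be the larger of $c\lambda(|k|)$ and the mean of $e_k(X)\tilde e_k(Z)$. Then $E(\hat\lambda_k-\lambda_k)^2\lesssim1/n$. On the other half, use $h_K=\sum_k\langle K,e_k\rangle\tilde e_k/\hat\lambda_k$. The conditional variance of $\hat f(K)$ is $O(\|K\|_\lambda^2/n)$. Its squared conditional bias is at most $\|\varphi_0\|_2^2\sum_k\langle K,e_k\rangle^2(\hat\lambda_k-\lambda_k)^2/\hat\lambda_k^2$. So (\ref{mse}) holds, and Step 3 is unchanged.

\section{Returns to scale, Euler, and Slutsky constraints}

Let $x$ be a vector of log inputs and $\varphi\geq0$ the output, so that $I=(0,\infty)$. Suppose that the vector of output elasticities $\nabla\varphi/\varphi$ must lie in a polyhedron $\mathcal P=\{\mu:b_i\cdot\mu\geq\bar q_i,\ i\leq m\}$ with nonempty interior. This is (\ref{shape}) with constant $b_i$ and $q_i=\bar q_iv$. All commutators are multiples of $\partial_v$, so the bracket condition holds if and only if the $b_i$ span $\R^d$, that is, $\mathcal P$ contains no line. For this family we can also say exactly when spikes are excluded.

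\begin{corollary}
Let Assumption 1 hold, let $A$ be compact, and let $\Theta$ be defined by $\mathcal P$. If $\mathcal P$ is bounded, every $L^2$-bounded sequence in $\Theta$ with $Q_\infty(\varphi_\ell)\to0$ converges to $\varphi_0$ in $L^2$. If $\mathcal P$ is unbounded, the problem is locally ill-posed in $L^2$ at every $\varphi_0\in\Theta$.
\end{corollary}

\textbf{Proof:} Invariance means that $\varphi(x+tb_i)\geq e^{\bar q_it}\varphi(x)$ for $t>0$, so $\Theta$ is a convex cone. If $\mathcal P$ is bounded, every vector $h$ is a nonnegative combination of the $b_i$ with coefficients $O(|h|)$. Chaining short steps gives $\varphi(x')\geq e^{-C|x-x'|}\varphi(x)$ on $\mathcal X$. Hence $L^2$-bounded subsets of $\Theta$ are uniformly bounded, and the $L^1$ convergence of Proposition 1(i) implies $L^2$ convergence.

If $\mathcal P$ is unbounded, it contains $\mu+\ell\mu'$ for some $\mu'\neq0$ and all $\ell\geq0$. Let $\psi_\ell\in\Theta$ be the function $\exp((\mu+\ell\mu')\cdot x)$ divided by its $L^2$ norm. Then $\|\psi_\ell\|_1\to0$, so $\psi_\ell\to0$ weakly in $L^2$. The functions $\varphi_0+\eps\psi_\ell$ lie in $\Theta$ at distance $\eps$ from $\varphi_0$, and their criterion tends to zero. \qed

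The second half of this proof is the argument of Scaillet (2016). Free disposal with non-increasing returns to scale gives the simplex $\{\mu\geq0,\ \sum_j\mu_j\leq1\}$, and restores well-posedness in $L^2$. Free disposal with non-decreasing returns gives an unbounded polyhedron without lines, and restores it only in $L^p$, $p<2$.

Commutators matter when the constraint involves feedback. Let $d\geq2$ and $x=(x_1,s)$, where $x_1$ is age and $s\in\R^{d-1}$ is a vector of stocks. Under the policy $\varphi(x_1,s)$, the stocks move according to $\dot s=\Gamma s+\gamma\varphi+y(x_1)$, with a known matrix $\Gamma$, vector $\gamma$, and analytic function $y$. An Euler inequality bounds the growth of the control along this motion:
\begin{equation}
\partial_{x_1}\varphi+\big(\Gamma s+\gamma\varphi+y(x_1)\big)\cdot\nabla_s\varphi\geq q(x,\varphi). \label{euler}
\end{equation}

\begin{corollary}
For the single constraint (\ref{euler}) with $q$ analytic, the bracket condition is equivalent to Kalman's condition that $\gamma,\Gamma\gamma,\dots,\Gamma^{d-2}\gamma$ be linearly independent. In that case the ranks are constant, $r=d$, and $D=d(d+1)/2$.
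\end{corollary}

\textbf{Proof:} Replacing $V_1$ by $V=V_1-q\,\partial_v$ leaves the spaces $\mathcal L_k$ unchanged. We have $[\partial_v,V]=\gamma\cdot\nabla_s$. For a constant vector $u$, we have $[u\cdot\nabla_s,V]=\Gamma u\cdot\nabla_s$ and $[u\cdot\nabla_s,\partial_v]=0$. So $\mathcal L_k$ is spanned by $\partial_v$, $V$, and the directions $\gamma,\dots,\Gamma^{k-2}\gamma$. The Cayley--Hamilton theorem gives the equivalence. Under Kalman's condition, $\nu_k=k+1$ for $1\leq k\leq d$, and (\ref{rD}) gives $r$ and $D$. \qed

Consider consumption as a function of age, wealth $s_1$, and a habit stock $s_2$, with $\dot s_1=\rho s_1+y-\varphi$ and $\dot s_2=\vartheta(\varphi-s_2)$ for positive constants $\rho,y,\vartheta$. Kalman's determinant is $\vartheta(\vartheta+\rho)>0$. Suppose only that consumption lies in $[0,1]$ and does not fall over the life cycle, so that $q=0$. Assumption 3 holds with $\varphi_*=(1+x_1)/3$. This one inequality makes the three-dimensional problem well-posed in $L^2$, and the rate of Proposition 2 is $n^{-1/(8+6a)}$ in the mild case.

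The Slutsky inequality $\partial_{x_1}\varphi+\varphi\,\partial_s\varphi\leq0$, for the demand for one good at price $x_1$ and income $s$, is the case $d=2$, $\Gamma=0$, $\gamma=1$, $y=q=0$, with $V_1$ reversed. It has $r=2$ and $D=3$. The law of demand $\partial_{x_1}\varphi\leq0$ is the same constraint without feedback ($\gamma=0$). It fails the bracket condition, so with a compact operator it leaves the problem ill-posed at every strictly feasible function, even when demand is bounded.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bellettini, C., and E. Le Donne (2021): Sets with constant normal in Carnot groups: properties and examples. \textit{Commentarii Mathematici Helvetici}, 96.
\item Blundell, R., X. Chen, and D. Kristensen (2007): Semi-nonparametric IV estimation of shape-invariant Engel curves. \textit{Econometrica}, 75.
\item Blundell, R., J. Horowitz, and M. Parey (2012): Measuring the price responsiveness of gasoline demand. \textit{Quantitative Economics}, 3.
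\item Chen, X., and M. Reiss (2011): On rate optimality for ill-posed inverse problems in econometrics. \textit{Econometric Theory}, 27.
\item Chetverikov, D., and D. Wilhelm (2017): Nonparametric instrumental variable estimation under monotonicity. \textit{Econometrica}, 85.
\item Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011): Nonparametric instrumental regression. \textit{Econometrica}, 79.
\item del \'Alamo, M., and A. Munk (2020): Total variation multiscale estimators for linear inverse problems. \textit{Information and Inference}, 9.
\item Gagliardini, P., and O. Scaillet (2012): Tikhonov regularization for nonparametric instrumental variable estimators. \textit{Journal of Econometrics}, 167.
\item Gao, F., and J. Wellner (2007): Entropy estimate for high-dimensional monotonic functions. \textit{Journal of Multivariate Analysis}, 98.
\item Garofalo, N., and D.-M. Nhieu (1996): Isoperimetric and Sobolev inequalities for Carnot--Carath\'eodory spaces and the existence of minimal surfaces. \textit{Communications on Pure and Applied Mathematics}, 49.
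\item Grasmair, M., O. Scherzer, and A. Vanhems (2013): Nonparametric instrumental regression with non-convex constraints. \textit{Inverse Problems}, 29.
\item Hall, P., and J. Horowitz (2005): Nonparametric methods for inference in the presence of instrumental variables. \textit{Annals of Statistics}, 33.
\item Han, Q., T. Wang, S. Chatterjee, and R. Samworth (2019): Isotonic regression in general dimensions. \textit{Annals of Statistics}, 47.
\item H\"ormander, L. (1967): Hypoelliptic second order differential equations. \textit{Acta Mathematica}, 119.
\item Hosoya, Y. (2024): Non-smooth integrability theory. arXiv:2203.04770.
\item Krener, A. (1974): A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \textit{SIAM Journal on Control}, 12.
\item Lions, P.-L., B. Perthame, and E. Tadmor (1994): A kinetic formulation of multidimensional scalar conservation laws and related equations. \textit{Journal of the American Mathematical Society}, 7.
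\item Matzkin, R. (1994): Restrictions of economic theory in nonparametric methods. \textit{Handbook of Econometrics}, Vol.~4.
\item Nagel, A., E. Stein, and S. Wainger (1985): Balls and metrics defined by vector fields I: basic properties. \textit{Acta Mathematica}, 155.
\item Newey, W., and J. Powell (2003): Instrumental variable estimation of nonparametric models. \textit{Econometrica}, 71.
\item Scaillet, O. (2016): On ill-posedness of nonparametric instrumental variable regression with convexity constraints. \textit{Econometrics Journal}, 19.
\item Tao, T., and J. Wright (2003): $L^p$ improving bounds for averages along curves. \textit{Journal of the American Mathematical Society}, 16.
\item Tsybakov, A. (2009): \textit{Introduction to Nonparametric Estimation}. Springer.
\end{list}

\end{document}
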